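# Graph partitioning without oversized sets: a theorem of Karmarkar–Karp type

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general graph partitioning problem, GP, asks for a cheapest cut that divides $n$ nodes into $k$ sets of prescribed sizes $m_1\ge\dots\ge m_k$. It has no finite approximation ratio unless P = NP, and the known approximation algorithms for unrestricted $k$ enlarge the sets. We show that no set has to be enlarged if a few more sets may be opened. For nonnegative edge weights, a deterministic polynomial time algorithm respects every $m_i$ as an upper bound, opens $O(\log^2k)$ extra sets of size at most $m_1$, and cuts $O(\log n)$ times the optimum of GP. A randomized version opens $O(\log k)$ extra sets, which matches the Hoberg–Rothvoss bound for bin packing, at ratio $O(\log n\log k)$.

As a consequence we determine the approximability exponent of GP itself on connected unweighted graphs with $k=\Theta(n^\theta)$ equal sets, for rational $0<\theta<1$. Unless P = NP, the best ratio has exponent $\max\{0,2-3\theta\}$. When the degrees are bounded by a sufficiently large constant, it has exponent $\max\{0,1-2\theta\}$.

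*MSC:* 90C27; 68W25; 05C85

*Keywords:* Graph partitioning; Bin packing; Approximation algorithms; Iterated rounding

## 1. Introduction

This paper concerns the general graph partitioning problem, GP: divide the nodes of a weighted graph into $k$ sets of prescribed, possibly unequal, sizes, and cut as little weight as possible. Wolkowicz and Zhao [22] compute a lower bound for GP by semidefinite programming, SDP. They derive a partition from it and observe a small gap between the two on random graphs. We look for a bound and a partition whose gap is controlled on every graph, when $k$ is unrestricted and the sizes are hard limits.

Something has to be conceded, since GP contains bin packing. The approximation algorithms in the literature let every set grow by a constant factor. We make instead the concession that is customary for bin packing: no set grows, but some additional sets may be opened. A polylogarithmic number of them turns out to be enough. This also gives guarantees for GP with nothing conceded. For example, equipartition of a connected unweighted graph can be approximated within $O(\log n)$ once $k\ge n^{2/3+\varepsilon}$, and the exponent $2/3$ cannot be lowered unless P = NP.

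### 1.1. Background

We use the following form of GP.

> Given: a graph $G=(\mathcal V,\mathcal E)$ with $n$ nodes and rational edge weights $w_e\ge0$, and positive integers $m_1\ge\dots\ge m_k$ with sum $n$, where $k\ge2$. Find a partition $V_1,\dots,V_k$ of $\mathcal V$ with $|V_i|=m_i$ whose *cut*, the total weight of the edges that join different sets, is smallest.

The optimal value is $w^*$. We write $w(F)$ for the weight of an edge set $F$, and $\delta_G(S)$ for the weight of the edges that leave $S\subseteq\mathcal V$. An *unweighted* graph is simple and has unit weights.

A *$(t,B)$-partition* is a partition of $\mathcal V$ into possibly empty sets $V_1,\dots,V_k,W_1,\dots,W_t$ with

$$|V_i|\le m_i,\qquad |W_j|\le B .$$

For $t=0$ this is a feasible solution of GP. Its cut counts all edges between different sets, including the $W_j$, and is always compared with $w^*$.

For fixed $k$, Räcke's tree decompositions [20] give ratio $O(\log n)$ for GP. When $k$ is part of the input, Andreev and Räcke [2] showed that no finite ratio is possible unless P = NP. Strong hardness persists on trees and grids [7,8]. Research has therefore turned to oversized sets.

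For equal sizes, growth by a factor 2 allows ratio $O(\log n)$ [5] and $O(\sqrt{\log n\log k})$ [16]. Growth by $1+\varepsilon$ allows $O(\log n)$ [8]. For unequal sizes, constant growth was achieved by Krauthgamer et al. [17]. Makarychev and Makarychev [18] obtained ratio $O(\sqrt{\log n\log k})$ with growth $5+\varepsilon$. Recently Olver, Räcke and Schmid [19] reached growth $1+\varepsilon$ and ratio $O(\log n)$ for each fixed $\varepsilon$. In these results every set may be too large, and a constant fraction of the nodes may be in excess.

Much less is known with hard limits. For equal sizes one can use [20] to cut the graph into pieces of at most $n/k$ nodes, and merge the pieces greedily. This gives ratio $O(\log n)$ with up to $2k$ sets. We have found no better bound in the literature. By contrast, the case $w^*=0$ is bin packing, for which Karmarkar and Karp [14] need only $O(\log^2k)$ extra bins, and Hoberg and Rothvoss [12] only $O(\log k)$. The difficulty in GP is that the items are not given. They are created by the cut, and a cheap cut may create items that pack badly.

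### 1.2. Outline

The main result is Theorem 4.2. For integers $0\le h<k$ and $1\le D\le k$, it gives a $(t,m_{h+1})$-partition with

$$\text{cut}\le O(D\log n)\,w^*,\qquad t=O\Big(h+\log k+\frac{\log^2k}{D}\Big).$$

The algorithm is randomized, and its expected running time is polynomial for fixed $h$. For $D=1$ it can be made deterministic. The choice $h=0$ gives the statements in the abstract. A positive $h$ is useful when a few sets are much larger than the others, since the result says little unless $t\,m_{h+1}$ is small compared with $n$.

In Section 2 we explain why the SDP bound cannot certify such a result, reduce the problem to trees, and set up a relaxation over random families of pieces. Section 3 splits this relaxation into independent local choices and rounds them. The parameter $D$ comes from keeping $D$ choices at each place and making all their cuts, which divides the rounding error by $D$. Section 4 packs the pieces and fits in the $h$ largest sets. Section 5 treats exact sizes and proves the matching hardness. Section 6 concludes.

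## 2. A preliminary relaxation

The relaxation in [22] has a positive semidefinite variable $Y$, indexed by $0$ and by the pairs $(v,i)$ of a node and a set. It requires $Y_{00}=1$, equality of the diagonal and row $0$, the gangster constraints $Y_{(v,i),(v,j)}=0$ for $i\ne j$, and the row equations

$$\sum_iY_{(v,i),:}=Y_{0,:},\qquad \sum_vY_{(v,i),:}=m_iY_{0,:}.$$

Its objective vanishes if rows $(u,i)$ and $(v,i)$ agree for every edge $uv$ and every $i$. This relaxation does not detect packing obstructions.

**Proposition 2.1.** *Let $1<\kappa<2$ be rational, and let $N=\kappa k$ be an integer. There is an instance with $k$ equal sizes whose SDP bound is $0$, even with $Y\ge0$ added, although every $(t,m_1)$-partition with cut $0$ has $k+t\ge\kappa k$.*

**Proof.** Take $N$ disjoint cliques of order $s$, where $m_i=\kappa s$ is an integer. No two cliques fit in one set, which proves the last claim.

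For the bound, we use the formula for the barycenter in [22, Theorem 3.1] with $N$ nodes and the fractional sizes $\kappa$. Let $z$ have all $kN$ entries equal to $1/k$, let $E_r$ be the all-ones matrix of order $r$, and put

$$\hat Y=\begin{bmatrix}1&z^t\\ z&zz^t+S\end{bmatrix},\qquad S=\frac1{N-1}\Big(\frac{I_k}{k}-\frac{E_k}{k^2}\Big)\otimes(NI_N-E_N).$$

Then $\hat Y\succeq0$. The diagonal entries of $zz^t+S$ are $1/k$, and its gangster entries are $0$. Its other entries are $(N-k)/(k^2(N-1))$ and $N/(k^2(N-1))$, both positive. The two factors of $S$ have zero row sums, so $\hat Y$ satisfies the row equations with sizes $\kappa$. Give each node of $G$ the rows and columns of its clique. The resulting matrix is feasible and has value $0$. □

Our relaxation records the sizes of the pieces explicitly. It becomes tractable on trees, and the following theorem takes us there.

**Theorem 2.1** (Räcke [20]; see [21, Sections 15.2–15.3]). *In polynomial time one can find weighted trees $T_1,\dots,T_r$ on the node set $\mathcal V$, convex multipliers $\lambda_j$, and a number $\alpha=O(\log n)$ such that, for all $S\subseteq\mathcal V$,*

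$$\delta_G(S)\le\delta_{T_j}(S)\quad\text{for all }j,\qquad \sum_j\lambda_j\delta_{T_j}(S)\le\alpha\,\delta_G(S).$$

If $G$ is disconnected, one treats its components separately and joins their trees by edges of weight zero. The cut of a partition is half the sum of $\delta$ over its sets, so both inequalities hold for cuts of partitions as well.

From now until the proof of Theorem 4.2 the graph is a tree $T$. We fix $h$ and put

$$B:=m_{h+1},\qquad M:=\sum_{i>h}m_i\le kB .$$

A *family* $\mathcal C$ is a collection of disjoint nonempty node sets, each with at most $B$ nodes. It need not cover $\mathcal V$. It is *connected* if each member induces a subtree. Its *boundary* $\partial\mathcal C$ consists of the edges that have exactly one end in some member. Its *profile* $y(\mathcal C)\in\mathbb Z_+^B$ counts the members of each size. The *tail volume* of $y\in\mathbb R^B$ is

$$v_y(s):=\sum_{r\ge s}r\,y_r,\qquad 1\le s\le B+1 .$$

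The profiles that fit fractionally into the sets $h+1,\dots,k$ form the Minkowski sum

$$\mathcal K:=\sum_{i>h}\operatorname{conv}\{p\in\mathbb Z_+^B:\ v_p(1)\le m_i\}.$$

We minimize over probability distributions on connected families:

$$\text{(RGP)}\qquad \mu^*:=\min\ \mathbb E\,w(\partial\mathcal C)\quad\text{s.t.}\quad \mathbb E\,y(\mathcal C)\in\mathcal K,\quad \mathbb E\sum_{C\in\mathcal C}|C|=M .$$

The $h$ largest sets have a separate relaxation. Let $\nu^*$ be the least cut of a partition of $\mathcal V$ into sets $V^0_1,\dots,V^0_h$ of sizes $m_1,\dots,m_h$ and any number of further sets of size at most $B$.

**Lemma 2.1.** *We have $\mu^*\le w^*$ and $\nu^*\le w^*$. An optimal distribution for (RGP), with polynomial support, can be found in polynomial time. A partition attaining $\nu^*$ can be found with $n^{O(h+1)}$ arithmetic operations.*

**Proof.** An optimal solution of GP is feasible for $\nu^*$. The components of its sets $V_i$, $i>h$, form a connected family that is feasible for (RGP). This gives the two inequalities.

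For $\nu^*$, root the tree and use dynamic programming, attaching the subtrees of the children of a node one at a time. Label the nodes of $V_i^0$ by $i$ and all other nodes by $0$. The sets with label $0$ may be taken connected. A state records the label of the root, the number of nodes with each positive label, and the size of the set with label $0$ that contains the root, if there is one.

For (RGP), let $\mathcal P$ be the convex hull of the vectors

$$\Big(y(\mathcal C),\ \chi(\partial\mathcal C),\ \chi\big({\textstyle\bigcup}\,\mathcal C\big)\Big),$$

where $\mathcal C$ is connected and $\chi$ denotes the incidence vector. Each of these vectors determines $\mathcal C$. A linear function can be minimized over $\mathcal P$ by a similar recursion. Here the state is the size of the member that contains the root, or $0$. When a child is attached, its member is either merged with that of the root or closed, and a closed member is charged the coefficient of its size.

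A linear function can be minimized over $\mathcal K$ by solving $k-h$ knapsack problems of capacity at most $n$. By the equivalence of optimization and separation [11, Theorem 6.4.9], we can separate over $\mathcal P$ and $\mathcal K$. Hence we can optimize over the points of $\mathcal P$ with $y\in\mathcal K$ and $v_y(1)=M$. By [11, Theorem 6.5.11], the optimum can be written in polynomial time as a convex combination of polynomially many vertices of $\mathcal P$. □

## 3. Geometry

Fix an optimal distribution for (RGP). Its profile is right only on average, and a single family in its support may be far from packable. We first localize the distribution, so that different families can be used in different places. For $Q\subseteq\mathcal V$, let $\mathcal C|_Q$ be the family of nonempty sets $C\cap Q$, $C\in\mathcal C$.

**Lemma 3.1.** *In polynomial time one can find a partition $\Pi$ of $\mathcal V$ into cells of at most $B$ nodes such that*

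$$\sum_{Q\in\Pi}\mathbb E\,w\big(\partial(\mathcal C|_Q)\big)\le4\mu^* .$$

**Proof.** Let $p_e$ be the probability that both ends of $e$ lie in one member of $\mathcal C$. Let $q_e$ be the probability that $e\in\partial\mathcal C$, so that $\sum_ew_eq_e=\mu^*$. Among the partitions into sets of at most $B$ nodes, let $\Pi$ have the least cut for the weights $w_ep_e$. It is found by the first recursion in Lemma 2.1, without positive labels.

We bound this cut with the sampling scheme of Kleinberg and Tardos [15], which is also used for partitioning in [3]. Draw independent families from the distribution. Assign each node to the member that contains it in the first draw that covers it. Nodes that are never covered become singletons. The resulting sets have at most $B$ nodes.

Suppose $p_e>0$, and consider the first draw that covers an end of $e$. It shows that $e$ is cut with probability $q_e/(p_e+q_e)$. The expected cut for the weights $w_ep_e$ is therefore at most $\sum_ew_eq_e$. So the cut of $\Pi$ for these weights is at most $\mu^*$.

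An edge of $\partial(\mathcal C|_Q)$ either belongs to $\partial\mathcal C$, or lies inside a member of $\mathcal C$ and is cut by $\Pi$. Each edge is counted for at most two cells. The sum in the lemma is thus at most $2(\mu^*+\mu^*)$. □

Each cell now offers a choice among small objects. The next lemma makes all these choices while nearly preserving every tail volume. It uses the halving argument of [14], in the setting of monotone columns that appears in [4].

**Lemma 3.2.** *Let $O_1,\dots,O_N$ be disjoint finite sets of options. Each option $o$ has a cost $c_o$ and a nonincreasing function $v_o:\{1,\dots,B+1\}\to[0,b]$ with $v_o(B+1)=0$. Let $x\ge0$ sum to $1$ on every $O_j$, and suppose that $\sum_ox_ov_o(1)\le\Lambda$, where $\Lambda\ge b>0$. All data are rational. In polynomial time one can choose $o_j\in O_j$ such that $\sum_jc_{o_j}\le\sum_ox_oc_o$ and, for all $s$,*

$$\Big|\sum_jv_{o_j}(s)-\sum_ox_ov_o(s)\Big|\le b\,\big(4\log_2(\Lambda/b)+17\big).$$

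**Proof.** Call $j$ *open* if $x$ has at least two positive entries in $O_j$. We change $x$ in rounds, and only on the open sets.

At the start of a round, let $a(s)$ be the sum of $x_ov_o(s)$ over the options of the open sets. Split $\{1,\dots,B+1\}$ into the maximal intervals on which $\lfloor a(s)/8b\rfloor$ is constant. There are at most $a(1)/8b+1$ intervals. Impose the equations that preserve $a$ at their endpoints. The equation at $B+1$ is void, so there are at most $a(1)/4b+1$ equations.

Subject to these equations, and to $x$ being a distribution on each open set, move to a vertex of least cost. The cost does not increase. The new function $a$, still summed over the same sets, is nonincreasing and agrees with the old one at both ends of each interval. Hence it differs from the old one by at most $8b$ everywhere.

The number of positive variables at a vertex is at most the number of previously open sets plus the number of imposed equations. So at most $a(1)/4b+1$ sets remain open, and the next round starts with a value of $a(1)$ that is at most $a(1)/4+b$.

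After $R=\lceil\log_4(\Lambda/b)\rceil$ rounds we have $a(1)\le b+4b/3$. After one more round, at most one set is open. Give it its cheapest option, which changes each tail by at most $b$. The total error is at most $8b(R+1)+b$, and this is within the stated bound. Each round multiplies the common denominator of $x$ by an integer of polynomial length, so the running time is polynomial. □

We measure the effect of this error on packing by duality. A *price function* is a function $f:\{0,\dots,B\}\to\mathbb R_+$ with

$$f(r)+f(s)\le f(r+s)\qquad\text{whenever }r+s\le B .$$

These are superadditive versions of the dual feasible functions of bin packing, see e.g. [6]. A price function is nondecreasing and has $f(0)=0$. Splitting a piece never increases the total price. In particular,

$$\sum_sf(s)\,y_s\le\sum_{i>h}f(m_i)\qquad\text{for all }y\in\mathcal K.\tag{3.1}$$

**Lemma 3.3.** *Suppose that $|v_{y'}(s)-v_y(s)|\le\gamma B$ for all $s$. Then every price function satisfies*

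$$\sum_{s\ge B/k}f(s)\,(y'_s-y_s)\le\gamma\,(1+4\ln k)\,f(B).$$

**Proof.** Put $d=v_{y'}-v_y$, $\phi(s)=f(s)/s$ and $s_0=\lceil B/k\rceil$. Since $s(y'_s-y_s)=d(s)-d(s+1)$, summation by parts turns the left side into

$$\phi(s_0)\,d(s_0)+\sum_{s=s_0+1}^B\big(\phi(s)-\phi(s-1)\big)\,d(s).$$

From $\lfloor B/s\rfloor f(s)\le f(B)$ we get $\phi(s)\le2f(B)/B$. Since $f$ is nondecreasing,

$$\phi(s-1)-\phi(s)\le\frac{\phi(s-1)}s\le\frac{2f(B)}{Bs}.$$

Therefore

$$\phi(s_0)+\sum_{s>s_0}|\phi(s)-\phi(s-1)|=\phi(B)+2\sum_{s>s_0}\big(\phi(s-1)-\phi(s)\big)^+\le\frac{f(B)}B\,(1+4\ln k).$$

Multiplying by $\gamma B$ gives the result. □

We now combine the three lemmas. A set is called *large* if it has at least $B/k$ nodes, and *small* otherwise.

**Theorem 3.1.** *Let $1\le D\le k$ be an integer, and put*

$$\gamma:=\frac{8\log_2k+17}{D},\qquad\rho:=\gamma\,(1+4\ln k).$$

*In polynomial time one can find a family $\mathcal A$ such that:*

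1. $w(\partial\mathcal A)\le4D\mu^*$;
2. $\sum_{A\in\mathcal A}|A|\ge M-(\gamma+1)B$;
3. *for every price function $f$,*
$$\sum_{A\in\mathcal A\text{ large}}f(|A|)\le\sum_{i>h}f(m_i)+\rho f(B).$$

**Proof.** Let $y=\sum_{Q\in\Pi}\mathbb E\,y(\mathcal C|_Q)$. Restriction to the cells only splits pieces. Hence $v_y(1)=M$, and $y$ satisfies the inequality in (3.1) for every price function.

*Rounding.* Make $D$ option sets for each cell $Q$. Each consists of the families $\mathcal C|_Q$, with their probabilities as $x$. An option $o$ has cost $w(\partial o)$ and function $v_o=v_{y(o)}/D$. Since $|Q|\le B$, Lemma 3.2 applies with $b=B/D$ and $\Lambda=kB$, so that $\Lambda/b\le k^2$.

The lemma chooses $D$ families in each cell. By Lemma 3.1 their total cost is at most $4D\mu^*$. Let $y'$ be $1/D$ times the sum of their profiles. Then $|v_{y'}(s)-v_y(s)|\le\gamma B$ for all $s$. By Lemma 3.3,

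$$v_{y'}(1)\ge M-\gamma B,\qquad\sum_{s\ge B/k}f(s)\,y'_s\le\sum_{i>h}f(m_i)+\rho f(B).\tag{3.2}$$

*Overlay.* Call two nodes of a cell equivalent if they belong to exactly the same members of the $D$ families chosen there. An *atom* is an equivalence class that lies in at least one such member. The atoms form a family. Every edge of its boundary is in the boundary of a chosen family, so this boundary has weight at most $4D\mu^*$.

Let $u_A\in(0,1]$ be the fraction of the $D$ families of its cell that cover the atom $A$. Each chosen member is a disjoint union of atoms, and large atoms lie only in large members. Consequently

$$\sum_Au_A|A|=v_{y'}(1),\qquad\sum_{A\text{ large}}u_Af(|A|)\le\sum_{s\ge B/k}f(s)\,y'_s.\tag{3.3}$$

*Selection.* List the atoms as $A_1,A_2,\dots$ by nonincreasing size. Put $A_j$ into $\mathcal A$ when $\lfloor u_{A_1}+\dots+u_{A_j}\rfloor$ exceeds $\lfloor u_{A_1}+\dots+u_{A_{j-1}}\rfloor$. Part 1 holds for every subfamily of the atoms. For each $s$,

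$$\#\{A\in\mathcal A:\ |A|\ge s\}=\Big\lfloor\sum_{|A|\ge s}u_A\Big\rfloor .$$

Summing over $s=1,\dots,B$ shows that the selection loses at most $B$ in volume. It also shows that the selection does not increase the sum of any nonnegative nondecreasing function of the sizes. Apply this to the function that equals $f(s)$ for $s\ge B/k$ and $0$ otherwise. Parts 2 and 3 now follow from (3.2) and (3.3). □

## 4. The final partition

A *pattern* of a bin packing instance is a multiset of item sizes that fits into one bin. The Gilmore–Gomory bound $\beta$ [10] is the least total weight of a nonnegative combination of patterns that covers all items. By linear programming duality, $\beta$ is the maximum total price of the items, over nonnegative prices $\pi$ on the sizes for which every pattern has price at most $1$.

**Theorem 4.1** ([12,14]). *A packing into at most $\beta+g(\beta)$ bins can be found in deterministic polynomial time with $g(\beta)=O(\log^2(\beta+2))$. It can be found in expected polynomial time with $g(\beta)=O(\log(\beta+2))$.*

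We take $g$ to be nondecreasing, and put

$$\tau:=\rho+\gamma+1+3g(k+\rho).$$

**Lemma 4.1.** *With one call to the algorithm of Theorem 4.1, one can find disjoint sets $V_{h+1},\dots,V_k$, each a union of members of $\mathcal A$, such that $|V_i|\le m_i$ and their union $U$ has $|U|\ge M-\tau B$.*

**Proof.** Use bins of capacity $3B$. The items are the large members of $\mathcal A$, together with one *blocker* of size $3B-m_i$ for each $i>h$. A blocker has size at least $2B$, so no bin holds two of them.

Let $\pi$ be feasible dual prices. Let $f(s)$ be the largest price of a multiset of sizes of large members with sum at most $s$. Then $f$ is a price function. Feasibility of $\pi$ gives

$$\pi(3B-m_i)+f(m_i)\le1,\qquad3f(B)\le1 .$$

By part 3 of Theorem 3.1, the total price of the items is at most

$$\sum_{A\in\mathcal A\text{ large}}f(|A|)+\sum_{i>h}\big(1-f(m_i)\big)\le k-h+\rho/3 .$$

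Hence $\beta\le k-h+\rho/3$. The packing from Theorem 4.1 then has at most $\rho/3+g(k+\rho)$ bins without a blocker. Discard their contents, which have volume at most $(\rho+3g(k+\rho))B$. Let $V_i$ be the union of the members that are packed with the blocker of $i$.

Now add the small members of $\mathcal A$, one at a time, to any $V_i$ that has room. If all of them fit, the claim follows from part 2 of Theorem 3.1. If one does not fit, then every $V_i$ has room less than $B/k$, and $|U|\ge M-B$. □

It remains to reconcile these sets with the $h$ largest ones. The two were computed independently and may overlap. The nodes that $U$ takes away from the largest sets are replaced by pieces that the solution for $\nu^*$ has already cut out.

**Theorem 4.2.** *Let $G$ be a graph with nonnegative rational edge weights, and let $0\le h<k$ and $1\le D\le k$ be integers. One can compute a lower bound $\mathrm{LB}\le w^*$ and a $(t,m_{h+1})$-partition with*

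$$\text{cut}\le O(D\log n)\,\mathrm{LB},\qquad t=O\Big(h+\log k+\frac{\log^2k}D\Big).$$

*The algorithm is randomized and always correct. Its expected running time is $n^{O(h+1)}$ times a polynomial in the input length. A deterministic algorithm with the same time bound attains*

$$\text{cut}\le O(\log n)\,\mathrm{LB},\qquad t=O(h+\log^2k).$$

*If $G$ is a tree, the two ratios can be replaced by $4D+1$ and $5$, respectively.*

**Proof.** First let $G$ be a tree, and put $\mathrm{LB}=\max\{\mu^*,\nu^*\}$. Take $V_{h+1},\dots,V_k$ and $U$ from Lemma 4.1. Let $V_1^0,\dots,V_h^0,R_1,R_2,\dots$ be a partition that attains $\nu^*$, with $|R_j|\le B$.

For $i\le h$, start with $V_i=V_i^0\setminus U$. Add the sets $R_j\setminus U$, one at a time, to any of $V_1,\dots,V_h$ that has room. Pack the sets that are left over into $W_1,W_2,\dots$ by first fit, with capacity $B$. No size limit is exceeded.

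Suppose that something is left over. Then each of $V_1,\dots,V_h$ has room less than $B$. Since $\sum_im_i=n$, the number of leftover nodes equals the total room in $V_1,\dots,V_k$. This is at most $(h+\tau)B$. First fit leaves at most one set half full or less, so

$$t\le2(h+\tau)+1.\tag{4.1}$$

We have $\gamma\le\rho=O(\log^2k/D)$. The two choices of $g$ in Theorem 4.1 give the two bounds on $t$, where the deterministic one uses $D=1$.

Consider an edge that joins two different final sets. If one of its ends is in $U$, then it belongs to $\partial\mathcal A$. Otherwise its ends lie in different sets of the partition for $\nu^*$. Therefore

$$\text{cut}\le4D\mu^*+\nu^*\le(4D+1)\,\mathrm{LB}.$$

For a general graph, compute $L_j=\max\{\mu^*,\nu^*\}$ on each tree $T_j$ of Theorem 2.1. An optimal partition of $G$ has cut at most $\alpha w^*$ in some $T_j$. So $\mathrm{LB}:=\min_jL_j/\alpha$ is at most $w^*$. Run the algorithm above on a tree that attains this minimum. The cut in $G$ is at most the cut in that tree, which is at most $(4D+1)\,\alpha\,\mathrm{LB}$. □

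**Remark 4.1.** The bound (4.1) uses bin packing only through $g$. With $D=\min\{k,\lceil\log^2k\rceil\}$ we have $\rho=O(1)$, and $t=O(h+1+g(k+O(1)))$. Thus any better additive rounding of the Gilmore–Gomory relaxation carries over to GP, at ratio $O(\log n\log^2k)$. Conversely, bin packing with sizes written in unary is the case $w^*=0$. The items become connected components, and isolated nodes fill the unused capacity.

**Remark 4.2.** The exponent in the running time has to grow with $h$. Take a unary bin packing instance with $h$ bins, pad it with unit items until it is tight, and double all sizes. Represent the items by connected components. Add one isolated node and one set of size $m_{h+1}=1$. Extra sets of size $1$ cannot hold an item, so any finite ratio decides the instance. By [13], no running time of the form $F(h)\,n^{o(h/\log h)}$ is possible unless the exponential time hypothesis fails.

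## 5. Exact sizes

We return to GP as it was posed, with exactly $k$ sets of exactly the prescribed sizes. Let $\Delta$ be the largest total weight of the edges at one node.

**Corollary 5.1.** *Let $0\le h<k$ and $B=m_{h+1}$. Within the deterministic time bound of Theorem 4.2, one can find a feasible solution of GP with*

$$\text{cut}\le O(\log n)\,w^*+O\big(\Delta B\,(h+\log^2k)\big).$$

*If $G$ is unweighted, then $\Delta$ can be replaced by $\min\{\Delta,B\}$. If $G$ is also connected, the approximation ratio is*

$$O\Big(\log n+\frac{B\min\{\Delta,B\}\,(h+\log^2k)}{k}\Big).$$

**Proof.** Distribute the nodes of $W_1,\dots,W_t$ over the room left in $V_1,\dots,V_k$. The only edges that become cut lie inside some $W_j$. Their weight is at most $tB\Delta/2$, and at most $tB^2/2$ in an unweighted graph. A connected unweighted graph has $w^*\ge k-1$. □

With $h=0$, this is a polynomial time $O(\log n)$-approximation on connected unweighted graphs for all size vectors with $m_1^2\le k/\log k$. For bounded degree, $m_1\le k/\log k$ is enough.

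The additive term in Corollary 5.1 is close to the best possible. The proof is a scaled form of the reductions in [2,7].

**Theorem 5.1.** *Fix a rational $0<\theta<1$ and $\varepsilon>0$. Consider GP on unweighted graphs with $k=\Theta(n^\theta)$ sets of equal size $B=n/k$.*

1. *It is NP-hard to distinguish $w^*=0$ from $w^*\ge B^{2-\varepsilon}$.*
2. *For an absolute constant $\Delta_0$ and graphs of maximum degree at most $\Delta_0$, it is NP-hard to distinguish $w^*=0$ from $w^*\ge B^{1-\varepsilon}$.*
3. *Both statements hold for connected graphs, with $w^*\le3k$ in place of $w^*=0$, whenever the respective power of $B$ grows faster than $k$.*

**Proof.** An instance of 3-Partition consists of integers $s_1,\dots,s_{3q}$, strictly between $b/4$ and $b/2$, with sum $qb$. The question is whether they can be divided into $q$ groups of sum $b$. This is NP-complete with the numbers written in unary [9].

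Put $N=(qb)^r$ for a large constant $r=r(\theta,\varepsilon)$, and let

$$k=\lceil N^\theta\rceil,\qquad\sigma=\lceil N^{1-\theta}/b\rceil,\qquad B=\sigma b .$$

For $r$ large enough we have $k\ge q$, $N\le kB\le4N$ and $\sigma\ge B^{1-\varepsilon/4}$. The graph has disjoint *blocks* of orders $\sigma s_1,\dots,\sigma s_{3q}$, and $k-q$ further blocks of order $B$. Thus $n=kB$.

For part 1 the blocks are cliques. For part 2 they are expanders of bounded degree, in which every set $S$ of at most half the nodes has at least $\eta|S|$ outgoing edges. Here $\eta>0$ is an absolute constant. Such graphs can be built in polynomial time for every large order [1]. For part 3, join the $k+2q\le3k$ blocks in a path by single edges.

A solution of 3-Partition gives a partition that cuts no block. Suppose there is no solution, and take any feasible partition. Assign each block to a set that contains the largest number of its nodes. Let $\ell$ be the number of nodes that lie outside the set assigned to their block.

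The blocks assigned to one set have total order at most $B+\ell$, and this total is a multiple of $\sigma$. If $\ell<\sigma$, then every total is at most $B$, and hence equal to $B$. That would solve 3-Partition. So $\ell\ge\sigma$.

Each of these $\ell$ nodes lies in a set that contains at most half of its block. With cliques, each is incident with at least $\sigma/2$ cut edges, so the cut is at least $\sigma^2/4$. With expanders, the cut is at least $\eta\sigma/2$. For large instances these numbers exceed $B^{2-\varepsilon}$ and $B^{1-\varepsilon}$, respectively. □

Parts 1 and 2 show that, unless P = NP, no multiplicative factor allows the additive terms $B^2$ and $B$ of Corollary 5.1 to be reduced by a power of $B$. Part 3 and the corollary give Table 1, which is the second claim of the abstract.

Table 1. GP on connected unweighted graphs with $k=\Theta(n^\theta)$ equal sets, for rational $0<\theta<1$ and every $\varepsilon>0$

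| Graphs | Ratio in polynomial time | NP-hard ratio |
|---|---|---|
| All | $O(\log n+n^{2-3\theta}\log^2n)$ | $n^{2-3\theta-\varepsilon}$, if $2-3\theta>\varepsilon$ |
| Degree at most $\Delta_0$ | $O(\log n+n^{1-2\theta}\log^2n)$ | $n^{1-2\theta-\varepsilon}$, if $1-2\theta>\varepsilon$ |

## 6. Conclusion

For nonnegative weights, the packing obstruction that makes GP inapproximable can be confined to polylogarithmically many extra sets. All other sets stay within their prescribed sizes, and the cut is within a logarithmic factor of a computable lower bound. For equal sizes this replaces $2k$ sets by $k+O(\log^2k)$. On connected unweighted graphs it locates the transition of exact equipartition from polynomial to logarithmic approximability at $k=n^{2/3}$, and at $k=n^{1/2}$ for bounded degree.

We have not obtained ratio $O(\log n)$ together with $O(\log k)$ extra sets on general graphs. Theorem 4.2 loses a factor $\log k$ in one of the two, and we do not know whether this loss is necessary. The algorithm also relies on the ellipsoid method, and we make no claim about its practical speed. In view of Proposition 2.1, it would be of interest to test the constraint $\mathbb E\,y(\mathcal C)\in\mathcal K$ alongside the SDP bounds used in computations.

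## Appendix A. Notation

| | |
|---|---|
| $w^*$ | optimal value of GP |
| $h$ | number of largest sets that are treated separately |
| $B$, $M$ | $m_{h+1}$ and $\sum_{i>h}m_i$ |
| $t$ | number of extra sets |
| $D$ | number of families chosen in each cell |
| $\partial\mathcal C$, $y(\mathcal C)$ | boundary and profile of the family $\mathcal C$ |
| $v_y$ | tail volume of the profile $y$ |
| $\mathcal K$ | profiles that fit fractionally into the sets $h+1,\dots,k$ |
| $\mu^*$, $\nu^*$ | values of the two relaxations on a tree |
| $\Pi$ | partition into cells |
| $\beta$, $g$ | Gilmore–Gomory bound and additive error of its rounding |
| $\Delta$ | maximum weighted degree |

## References

[1] N. Alon, Explicit expanders of every degree and size, Combinatorica 41 (2021) 447–463.

[2] K. Andreev, H. Räcke, Balanced graph partitioning, Theory Comput. Syst. 39 (2006) 929–939.

[3] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, R. Schwartz, Min-max graph partitioning and small set expansion, SIAM J. Comput. 43 (2014) 872–904.

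[4] F. Eisenbrand, D. Pálvölgyi, T. Rothvoß, Bin packing via discrepancy of permutations, ACM Trans. Algorithms 9 (2013), Article 24.

[5] G. Even, J. Naor, S. Rao, B. Schieber, Fast approximate graph partitioning algorithms, SIAM J. Comput. 28 (1999) 2187–2214.

[6] S.P. Fekete, J. Schepers, New classes of fast lower bounds for bin packing problems, Math. Programming 91 (2001) 11–31.

[7] A.E. Feldmann, Fast balanced partitioning is hard even on grids and trees, Theoret. Comput. Sci. 485 (2013) 61–68.

[8] A.E. Feldmann, L. Foschini, Balanced partitions of trees and applications, Algorithmica 71 (2015) 354–376.

[9] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

[10] P.C. Gilmore, R.E. Gomory, A linear programming approach to the cutting-stock problem, Oper. Res. 9 (1961) 849–859.

[11] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

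[12] R. Hoberg, T. Rothvoss, A logarithmic additive integrality gap for bin packing, in: Proc. SODA, 2017, pp. 2616–2625.

[13] K. Jansen, S. Kratsch, D. Marx, I. Schlotter, Bin packing with fixed number of bins revisited, J. Comput. System Sci. 79 (2013) 39–49.

[14] N. Karmarkar, R.M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem, in: Proc. FOCS, 1982, pp. 312–320.

[15] J. Kleinberg, É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, J. ACM 49 (2002) 616–639.

[16] R. Krauthgamer, J. Naor, R. Schwartz, Partitioning graphs into balanced components, in: Proc. SODA, 2009.

[17] R. Krauthgamer, J. Naor, R. Schwartz, K. Talwar, Non-uniform graph partitioning, in: Proc. SODA, 2014.

[18] K. Makarychev, Y. Makarychev, Nonuniform graph partitioning with unrelated weights, in: Proc. ICALP, 2014; arXiv:1401.0699.

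[19] N. Olver, H. Räcke, S. Schmid, Nonuniform graph partitioning with just a little flex, in: Proc. STOC, 2026.

[20] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, in: Proc. STOC, 2008, pp. 255–264.

[21] D.P. Williamson, D.B. Shmoys, The Design of Approximation Algorithms, Cambridge University Press, Cambridge, 2011.

[22] H. Wolkowicz, Q. Zhao, Semidefinite programming relaxations for the graph partitioning problem, Discrete Appl. Math. 96–97 (1999) 461–479.
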